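# Gauss Transform Expansions With Optimal Error Up to a Polynomial Factor for Source Balls of Every Radius in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The improved fast Gauss transform (IFGT) replaces a sum of Gaussians centered in a ball of radius $r$ by a short separated expansion. The truncation bound of Mittelman and Miller is attained, so it can be lowered only by changing the expansion. We determine how far it can be lowered. For each fixed dimension $D\ge2$ we give an explicit function $\mathcal N_D(r,L)$, built from elliptic integrals, with the following property. For all $r>0$ and $L\ge1$, the smallest error achievable with $\lfloor\mathcal N_D(r,L)\rfloor$ terms, uniformly over all target points, is $e^{-L}$ up to a factor polynomial in $L+r+1/r$, of degree depending on $D$. The upper bound comes from a new Fourier–Bessel expansion, and the lower bound holds for every choice of source functions. When $L\to\infty$ with $r^2$ proportional to $L$, this gives the exact leading constant of the minimal number of terms. In that regime every total-degree polynomial expansion, including the IFGT, has a strictly larger constant.

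**Index Terms**—Fast Gauss transform, kernel density estimation, low-rank approximation, nonlinear filtering, potential theory.

## I. INTRODUCTION

Consider a filtering problem whose state obeys

$$x_k=f(x_{k-1})+w_k\in\mathbb R^D \tag{1}$$

with nondegenerate Gaussian noise $w_k$. Suppose that the posterior at time $k-1$ is represented by $N_B$ weighted particles. After whitening, and up to a normalizing constant, the Chapman–Kolmogorov equation gives the predictive density

$$G(t)=\sum_{i=1}^{N_B}q_iK(s_i,t),\qquad K(s,t)=e^{-\|t-s\|^2/2}. \tag{2}$$

A marginal particle filter evaluates this kernel density estimate (KDE) at many targets $t$. Fast methods replace each cluster of sources $s_i$ by a list of coefficients, whose length determines how much must be stored, transmitted, and summed at each target.

Mittelman and Miller [1] used the IFGT [2] for this purpose. They bounded its truncation error at all targets in terms of the cluster radius $r$ and the truncation order $p$. Their bound is exact for a single source on the boundary of the cluster. The remaining question is how small the error can be for an arbitrary expansion of a given length.

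In this work we answer this question up to a polynomial factor, for every radius and every fixed $D\ge2$. Let $\epsilon_N^*(r)$ be the optimal error with $N$ terms, and put

$$Z=2+L+r+1/r. \tag{3}$$

We prove that for all $r>0$ and $L\ge1$,

$$Z^{-C}e^{-L}\le\epsilon^*_N(r)\le Z^{C}e^{-L},\qquad N=\lfloor\mathcal N_D(r,L)\rfloor, \tag{4}$$

where $\mathcal N_D$ is given in (13). Throughout, $C$ denotes a positive constant that depends only on $D$ and may change from line to line.

Two consequences follow. With as many terms as the IFGT of order $p\ge r^2$, the bound of [1] can be multiplied by $2^{-p+r^2/2}$, up to a polynomial factor. When $L\to\infty$ and $r^2/L\to\rho\in(0,\infty)$, the least number of terms that gives error $e^{-L}$ is $(c_D(\rho)+o(1))L^D$. The constant $c_D(\rho)$ is explicit, and no total-degree Taylor, Hermite, or Chebyshev expansion reaches it.

These results concern the length of the expansion. We do not optimize $C$, and we make no claim about running time or about performance at moderate accuracy.

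Section II reviews earlier work. Section III constructs the expansion, and Section IV proves the two bounds in (4). Section V compares them with existing bounds, and Section VI concludes.

## II. BACKGROUND

### A. KDE and Separated Expansions

An expansion with $N$ terms consists of real source functions $\phi_1,\dots,\phi_N$ and real target functions $\psi_1,\dots,\psi_N$. It computes the coefficients $A_j=\sum_iq_i\phi_j(s_i)$ and writes $G(t)=\sum_jA_j\psi_j(t)+E_T$. Let $Q=\sum_i|q_i|$. For sources with $\|s_i\|\le r$, the best possible bound on $|E_T|/Q$ is

$$\epsilon_N^*(r)=\inf_{\phi_j,\psi_j}\ \sup_{\|s\|\le r,\ t\in\mathbb R^D}\Big|K(s,t)-\sum_{j=1}^N\phi_j(s)\psi_j(t)\Big|. \tag{5}$$

We write $N^*(r,\varepsilon)$ for the least $N$ with $\epsilon^*_N(r)\le\varepsilon$.

A *total-degree expansion* of order $p$ has the $\binom{p-1+D}{D}$ source functions $W(\|s\|)s^\alpha$, $|\alpha|<p$. The radial factor $W$ and the target functions are arbitrary.

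*1) The FGT:* The fast Gauss transform (FGT) [3] uses a Hermite series, whose error estimate was sharpened in [4]. Chebyshev expansions were introduced in [5]. Aggarwal and Alman [6] found the asymptotically optimal degree of polynomial approximations to the exponential and applied it to KDE. Expansions in spherical harmonics were used in [7], [8].

*2) IFGT:* The IFGT is the total-degree expansion obtained from the Taylor series of $e^{s\cdot t}$. Theorem 2 of [1] states that $|E_T|\le Q\epsilon_p(r)$, where

$$\epsilon_p(r)=\max_{\tau>0}e^{-(r^2+\tau^2)/2}\sum_{j\ge p}\frac{(r\tau)^j}{j!}. \tag{6}$$

Equality holds for one source of norm $r$ and a suitable target in the same direction.

*3) Optimal Expansions:* The quantity (5) is closely related to eigenvalues of integral operators. Classical results treat a fixed interval with threshold tending to zero [9], or a growing domain with fixed threshold [10]. Recent bounds on a fixed cube appear in [11]. Ma, Wu, and Yang [12] studied the related problem of approximation by finite mixtures on the line, including its dependence on the radius. Chen *et al.* [13] obtained nearly tight space bounds for the exponential kernel in growing dimension, a regime that we do not consider.

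Two further results are close in spirit to ours. Bonami and Karoui [14] approximate the eigenvalues of the sinc kernel using elliptic integrals. Finski [15] describes exponentially small eigenvalues of Toeplitz operators on projective manifolds through pluripotential theory. To our knowledge, neither (4) nor the constant $c_D(\rho)$ was previously known.

### B. Fourier–Bessel Representation

We separate angular and radial variables, as Slepian did for band-limited functions [16]. Let $Y_{kl}$, $1\le l\le d_k$, be a real orthonormal basis of the spherical harmonics of degree $k$, for the uniform probability measure $d\mathbf u$ on the unit sphere. Define

$$\varphi_{kl}(s)=i^k\!\int e^{-i\mathbf u\cdot s}Y_{kl}(\mathbf u)\,d\mathbf u=\Gamma(\tfrac D2)\Big(\frac2{\|s\|}\Big)^{\frac D2-1}J_{k+\frac D2-1}(\|s\|)\,Y_{kl}\Big(\frac s{\|s\|}\Big). \tag{7}$$

The Gaussian is the characteristic function of a standard normal vector, whose length has density $\chi(\omega)\propto\omega^{D-1}e^{-\omega^2/2}$. Parseval's identity on the sphere therefore gives

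$$K(s,t)=\int_0^\infty\sum_{k,l}\varphi_{kl}(\omega s)\varphi_{kl}(\omega t)\chi(\omega)\,d\omega,\qquad\sum_{k,l}\varphi_{kl}^2\equiv1. \tag{8}$$

Let $\mathcal B_k$ be the set of entire functions $h$ such that $h(z)/z^k$ is even and entire, and $|h(z)|\le e^{r|\operatorname{Im}z|}$. The integral in (7) shows that $z\mapsto\varphi_{kl}(zs)$ belongs to $\mathcal B_k$ when $\|s\|\le r$.

## III. THE NEW EXPANSION

We interpolate $\varphi_{kl}(\omega s)$ in the frequency $\omega$. Placing nodes at the quantiles of an equilibrium measure is a standard method of weighted approximation [17], and interpolation series for entire functions are classical [18]. The new ingredient is the measure appropriate to (8), which we find explicitly.

### A. The Number of Terms

Fix $r,L>0$. Define

$$\Lambda(\kappa)=\frac12\int_0^\kappa\operatorname{arsinh}\frac{2u}{r^2}\,du=\frac\kappa2\operatorname{arsinh}\frac{2\kappa}{r^2}-\frac12\sqrt{\kappa^2+\frac{r^4}4}+\frac{r^2}4, \tag{9}$$

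and let $\kappa_*=\kappa_*(r,L)>0$ solve $\Lambda(\kappa_*)=L$. For $0<\kappa<\kappa_*$ and unknowns $0<a<b<c$, put

$$\Delta(x)=\sqrt{|(x-a)(x-b)(x-c)|},\qquad w(x)=\frac{\kappa\sqrt{abc}}4\Big(\frac1a+\frac1b+\frac1c-\frac2x\Big)-\frac{rx}4. \tag{10}$$

The unknowns are determined by

$$r=\frac1\pi\int_a^b\frac{x\,dx}{\Delta(x)},\qquad\kappa=\frac{\sqrt{abc}}\pi\int_a^b\frac{dx}{\Delta(x)},\qquad L=\int_b^c\frac{w(x)}{\Delta(x)}\,dx. \tag{11}$$

A harmonic of degree near $\kappa$ will need about

$$n(\kappa)=\frac1\pi\int_a^b\frac{w(x)}{\Delta(x)}\,dx \tag{12}$$

radial terms. The total is

$$\mathcal N_D(r,L)=\frac2{(D-2)!}\int_0^{\kappa_*}\kappa^{D-2}n(\kappa)\,d\kappa. \tag{13}$$

### B. The Frequencies

Let $\mu$ be the measure on $S=[a,b]\cup[c,\infty)$ with density

$$\mu'(x)=\frac{\Delta(x)}{2\pi^2x}\left|\,\mathrm{p.v.}\!\int_a^b\frac{u\,du}{(u-x)\Delta(u)}\right|. \tag{14}$$

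Set $\nu(\omega)=\mu([0,\omega^2])$ for $\omega\ge0$, and

$$U(z)=\int_0^\infty\log\Big|1-\frac{z^2}{u^2}\Big|\,d\nu(u),\qquad\theta(\omega)=\min\Big(\frac{\omega^2}2-L,\,0\Big),\qquad\delta=\frac1{r+\sqrt L}.$$

*Proposition 1:* Let $r,L>0$ and $0<\kappa<\kappa_*$.

a) The system (11) has exactly one solution. Moreover $b<2L<c\le2L+4L^2/r^2$ and $\kappa_*^2\le2Lr^2+4L^2$.

b) The function $n$ is nonincreasing, and $0<n(\kappa)<(\kappa_*-\kappa)/2$. The function $\mathcal N_D$ is continuous, and $\mathcal N_D(\sqrt\lambda\,r,\lambda L)=\lambda^D\mathcal N_D(r,L)$ for $\lambda>0$.

c) We have $\mu([a,b])=n(\kappa)$ and $\nu'\le1/\delta$. For $\omega\ge\sqrt{2c}$ we have $\nu'(\omega)\ge r/9$.

d) There is a constant $\gamma$ such that $v(z)=\gamma+\kappa\log|z|+U(z)$ is nondecreasing on $(0,\infty)$, equals $\theta(\omega)$ when $\omega^2\in S$, and satisfies

$$v(\omega+iy)\le\theta(\omega)+|y|/\delta\qquad(\omega,y\in\mathbb R). \tag{15}$$

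Also, $v(z)-r|\operatorname{Im}z|$ stays bounded as $z\to\infty$.

*Proof:* See Appendix I.

From now on $L\ge1$, so that $\delta\le1$. Put

$$m=\lfloor n(\kappa)\rfloor,\qquad\omega_j=\min\{\omega:\nu(\omega)=j\}\quad(j\ge1).$$

By Proposition 1c), the nodes $\omega_1,\dots,\omega_m$ lie in $[\sqrt a,\sqrt b]$, and all later nodes exceed $\sqrt c$. Furthermore,

$$\omega_1\ge\sqrt a+\delta,\qquad\omega_{j+1}-\omega_j\ge\delta,\qquad\omega_{m+D+4}\le\sqrt{2c}+\frac{9(D+4)}r\le Z^C. \tag{16}$$

Let $\Omega^+$ consist of all the $\omega_j$ and the extra points $\omega_{m+i}+\delta/2$, $1\le i\le D+4$. For an integer $k\ge0$, the cardinal functions are

$$\ell_j(\omega)=\Big(\frac\omega{\omega_j}\Big)^k\prod_{\lambda\in\Omega^+\setminus\{\omega_j\}}\frac{\lambda^2-\omega^2}{\lambda^2-\omega_j^2},\qquad1\le j\le m. \tag{17}$$

They grow at most polynomially on the real line, by (33) and (34) below.

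### C. The Algorithm

Put $\kappa_0=0$, and for $k\ge1$ define $\kappa_k>0$ by

$$\frac{2\kappa_k^{D-1}}{(D-1)!}=d_0+\dots+d_{k-1}=\binom{k+D-2}{D-1}+\binom{k+D-3}{D-1}.$$

Then $k-1\le\kappa_k\le k+D-2$, and so

$$\frac2{(D-2)!}\int_{\kappa_k}^{\kappa_{k+1}}\kappa^{D-2}d\kappa=d_k,\qquad|\kappa-k|\le D\ \text{ on }[\kappa_k,\kappa_{k+1}]. \tag{18}$$

Let $k_0$ be the least $k\ge0$ with $\kappa_{k+1}\ge\kappa_*$. We have $k_0\ge\kappa_*-D$ and $d_0+\dots+d_{k_0}\le Z^C$.

---

**Algorithm 1: Fourier–Bessel Gauss transform**

- For each $k<k_0$, apply Section III-B with $\kappa=\kappa_{k+1}$ to obtain $m_k$, $\omega_{kj}$, and $\ell_{kj}$.
- For $k<k_0$, $1\le l\le d_k$, and $1\le j\le m_k$, compute $A_{klj}=\sum_iq_i\varphi_{kl}(\omega_{kj}s_i)$.
- At a target $t$, return $\sum A_{klj}\psi_{klj}(t)$, where

$$\psi_{klj}(t)=\int_0^\infty\ell_{kj}(\omega)\varphi_{kl}(\omega t)\chi(\omega)\,d\omega.$$

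---

Each $\psi_{klj}$ is a spherical harmonic times a function of $\|t\|$, and it does not depend on the sources.

## IV. NEW ERROR BOUNDS

The first bound in this section concerns Algorithm 1, and the second concerns all expansions. Each rests on a one-dimensional proposition.

*Proposition 2:* Let $L\ge1$, $0<\kappa<\kappa_*$, and let $k\ge0$ be an integer with $|k-\kappa|\le D$. For all $h\in\mathcal B_k$ and $\omega\ge0$,

$$\Big|h(\omega)-\sum_{j=1}^mh(\omega_j)\ell_j(\omega)\Big|\le Z^C(1+\omega)^Ce^{\theta(\omega)}. \tag{19}$$

*Proof:* See Appendix II.

*Theorem 1:* Let $D\ge2$, $r>0$, and $L\ge1$. Algorithm 1 has at most $\mathcal N_D(r,L)$ terms. For any sources in the ball of radius $r$, any real weights, and every target, its error satisfies

$$|E_T|\le Q\,Z^Ce^{-L}. \tag{20}$$

*Proof:* The number of terms is $\sum_{k<k_0}d_k\lfloor n(\kappa_{k+1})\rfloor$. This is at most $\mathcal N_D(r,L)$, by (18) and the monotonicity of $n$.

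For the error it suffices to consider one source $s$ of unit weight. Splitting the integral at $\sqrt{2L}$ shows that for each fixed $C'$,

$$\int_0^\infty(1+\omega)^{C'}e^{\theta(\omega)}\chi(\omega)\,d\omega\le Z^Ce^{-L}. \tag{21}$$

Apply (19) to $h(z)=\varphi_{kl}(zs)$ in (8). There are at most $Z^C$ pairs $(k,l)$ with $k<k_0$, and $|\varphi_{kl}|\le1$. By (21), these pairs contribute at most $Z^Ce^{-L}$ to the error.

By the Cauchy–Schwarz inequality, the degrees $k\ge k_0$ contribute at most $\int T\chi\,d\omega$, where

$$T(\omega)^2=\sum_{k\ge k_0}\sum_l\varphi_{kl}(\omega s)^2\le1.$$

Expand $e^{-i\omega\mathbf u\cdot s}$ in Chebyshev polynomials of $\mathbf u\cdot s/r\in[-1,1]$. The coefficient of degree $j$ has modulus at most $2|J_j(r\omega)|$. The terms with $j<k_0$ are orthogonal to all harmonics of degree at least $k_0$. Hence $T(\omega)\le2\sum_{j\ge k_0}|J_j(r\omega)|$.

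Cauchy's estimate for the generating function of the $J_j$ gives, for every $\eta>0$,

$$|J_j(r\omega)|\le e^{r\omega\sinh\eta-j\eta}\le e^{\omega^2/2+(r^2/2)\sinh^2\eta-j\eta}.$$

Choose $\eta$ with $\sinh2\eta=2\kappa_*/r^2$. By (9), $\kappa_*\eta-(r^2/2)\sinh^2\eta=L$. In particular $1/\eta\le\kappa_*/L\le Z^C$, and also $e^\eta\le Z^C$. Since $k_0\ge\kappa_*-D$,

$$T(\omega)\le\min\Big(1,\ \frac{2e^{D\eta}}{1-e^{-\eta}}\,e^{\omega^2/2-L}\Big)\le Z^Ce^{\theta(\omega)}.$$

A second use of (21) proves (20). $\square$

For the lower bound we add the node $\omega_0=\sqrt a+\delta/2$.

*Proposition 3:* Under the assumptions of Proposition 2, there are functions $h_0,\dots,h_m$, each real on $\mathbb R$ and a constant multiple of a member of $\mathcal B_k$, such that $h_j(\omega_i)=0$ for distinct $i,j\in\{0,\dots,m\}$, and

$$|h_j(\omega)|\le\frac{Z^C}{(1+|\omega|)^{D}}\quad(\omega\in\mathbb R),\qquad|h_j(\omega_j)|\,e^{-\omega_j^2/2}\ge Z^{-C}e^{-L}. \tag{22}$$

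*Proof:* See Appendix II.

*Theorem 2:* Let $D\ge2$, $r>0$, $L\ge1$, and $N\le\mathcal N_D(r,L)$. For any real functions $\phi_1,\dots,\phi_N$ on the ball of radius $r$, there are finitely many sources in the ball, and real weights with $Q>0$, for which all $N$ coefficients vanish and

$$\sup_t|G(t)|\ge Q\,Z^{-C}e^{-L}. \tag{23}$$

In particular, $\epsilon_N^*(r)\ge Z^{-C}e^{-L}$.

*Proof:* For each $k\le k_0$, choose $\kappa$ in the interval $(\kappa_k,\min(\kappa_{k+1},\kappa_*))$ so as to maximize $\lfloor n(\kappa)\rfloor$, and call the maximum $m_k'$. Let $h_{kj}$ and $\omega_{kj}$, $0\le j\le m_k'$, be the functions and nodes of Proposition 3. By (18), the number $M=\sum_{k\le k_0}d_k(m'_k+1)$ exceeds $\mathcal N_D(r,L)$. By Proposition 1, $M\le Z^C$.

For a vector $(c_{klj})\in\mathbb R^M$ with $\max|c_{klj}|=1$, define $F$ by its Fourier transform

$$\hat F(\xi)=\int F(s)e^{-i\xi\cdot s}ds=\sum_{k,l,j}c_{klj}(-i)^kY_{kl}(\xi/\|\xi\|)\,h_{kj}(\|\xi\|). \tag{24}$$

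Then $F$ is real, and $\|F\|_2\le Z^C$ by (22). Each summand is a polynomial times an even entire function of $\sqrt{\xi\cdot\xi}$, so it extends to an entire function on $\mathbb C^D$. There $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le\|\operatorname{Im}\xi\|$, so $|\hat F(\xi)|$ is at most a polynomial times $e^{r\|\operatorname{Im}\xi\|}$. By the Paley–Wiener–Schwartz theorem [19, Th. 7.3.1], this bound implies that $F$ is supported in the ball of radius $r$. Therefore $\|F\|_1\le Z^C$.

Take an index with $|c_{klj}|=1$. The integral of $\hat F(\omega_{kj}\mathbf u)Y_{kl}(\mathbf u)$ over the sphere has modulus $|h_{kj}(\omega_{kj})|$. By (22), some $\xi$ satisfies $|\hat F(\xi)|e^{-\|\xi\|^2/2}\ge Z^{-C}e^{-L}$. The function $G_F(t)=\int K(s,t)F(s)\,ds$ has Fourier transform $(2\pi)^{D/2}e^{-\|\xi\|^2/2}\hat F(\xi)$. Hence

$$\|G_F\|_1\ge Z^{-C}e^{-L}. \tag{25}$$

The integral of $|G_F|$ over $\|t\|>r+R$ is at most $C\|F\|_1e^{-R^2/4}$. Take $R=2\sqrt{L+C'\log Z}$, with $C'$ large enough in terms of $D$. This integral is then at most half the right side of (25). The ball of radius $r+R$ has volume at most $Z^C$. We conclude that, with $C_1$ depending only on $D$,

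$$\|G_F\|_\infty\ge\sigma\|F\|_1>0,\qquad\sigma=Z^{-C_1}e^{-L}. \tag{26}$$

By homogeneity, (26) holds for every nonzero vector $(c_{klj})$.

Partition the source ball into finitely many measurable cells of diameter at most $\sigma/2$. Choose a source $s_i$ in each cell, and let $q_i$ be the integral of $F$ over that cell. The vanishing of the $N$ coefficients imposes $N<M$ homogeneous linear conditions on $(c_{klj})$, so there is a nonzero solution. The kernel is 1-Lipschitz in $s$, so $\|G-G_F\|_\infty\le\sigma\|F\|_1/2$. Since $Q\le\|F\|_1$, (23) follows from (26). $\square$

Theorems 1 and 2 prove (4). A nonlinear rule for evaluating the coefficients cannot avoid (23), since the weights $q_i$ and $-q_i$ give the same coefficients. Restricting to nonnegative weights, as in filtering, costs the lower bound at most a factor of two, since the positive and negative parts of $(q_i)$ have equal coefficients.

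## V. ANALYSIS OF THE NEW ERROR BOUNDS AND CHOICE OF THE PARAMETERS

### A. Analysis of the Error Bounds

Inserting Proposition 1b) into (13) gives

$$0<\mathcal N_D(r,L)<\kappa_*^D/D!. \tag{27}$$

*1) Comparison at Equal Length:* We first compare Theorem 1 with (6).

*Corollary 1:* Let $D\ge2$, let $p\ge r^2$ be an integer, and let $N=\binom{p-1+D}D$. Then

$$\epsilon^*_N(r)\le(2+p+1/r)^C\,2^{-p+r^2/2}\,\epsilon_p(r).$$

*Proof:* Take $L=\Lambda(p)\le p^2/r^2$, so that $\kappa_*=p$. By (27), $\mathcal N_D(r,L)<N$. Thus $\epsilon_N^*(r)\le(2+p+1/r)^Ce^{-\Lambda(p)}$. This follows from Theorem 1 if $L\ge1$, and from $\epsilon^*_N\le1$ otherwise.

Keeping one term of (6), at $\tau=\sqrt p$, and using $p!\le e\,p^{p+1/2}e^{-p}$, we get

$$\epsilon_p(r)\ge\frac1{e\sqrt p}\exp\Big(-\frac12\int_{r^2}^p\log\frac u{r^2}\,du\Big). \tag{28}$$

Now $\operatorname{arsinh}2y\ge y\log4$ on $[0,1]$, and $\operatorname{arsinh}2y\ge\log4y$ for $y\ge1$. Hence

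$$\Lambda(p)\ge\frac12\int_{r^2}^p\log\frac u{r^2}\,du+\Big(p-\frac{r^2}2\Big)\log2.\qquad\square$$

*2) Comparison at Equal Accuracy:* The strict inequality in (27) separates the optimum from all total-degree expansions.

*Corollary 2:* Fix $D\ge2$, and let $L\to\infty$ with $r^2/L\to\rho\in(0,\infty)$. Put $c_D(\rho)=\mathcal N_D(\sqrt\rho,1)$ and $\bar\kappa=\kappa_*(\sqrt\rho,1)$. Then

$$N^*(r,e^{-L})=(c_D(\rho)+o(1))L^D,\qquad0<c_D(\rho)<\bar\kappa^D/D!.$$

Every total-degree expansion with error at most $e^{-L}$ has at least $(\bar\kappa^D/D!-o(1))L^D$ terms.

*Proof:* Here $Z^C=e^{o(L)}$. For fixed $\eta\in(0,1)$ and large $L$, Theorems 1 and 2 give

$$\mathcal N_D(r,(1-\eta)L)\le N^*(r,e^{-L})\le\mathcal N_D(r,(1+\eta)L).$$

The first claim follows from (27) and the homogeneity and continuity of $\mathcal N_D$.

Suppose that a total-degree expansion has order at most $p=\lceil(1-\eta)\bar\kappa L\rceil$. Restrict $s$ to a centered circle of radius $r$ in a plane containing $t$. On this circle the expansion is a trigonometric polynomial of degree below $p$. Its error is therefore at least the $p$th Fourier coefficient of the kernel, which is $e^{-(r^2+\|t\|^2)/2}I_p(r\|t\|)$.

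For $z/p$ in a compact subset of $(0,\infty)$, Debye's formula [20, Eq. 10.41.3] gives

$$\log I_p(z)=\sqrt{p^2+z^2}-p\operatorname{arsinh}(p/z)+O(\log p).$$

Let $a>0$ solve $a^2+r^2a=p^2$, and choose $\|t\|^2=p^2/a$. The logarithm of the Fourier coefficient is then

$$\frac a2-\frac p2\log\frac{p+a}{p-a}+O(\log p)=-\Lambda(p)+O(\log p).$$

Since $\Lambda(p)/L$ tends to a limit below 1, the error exceeds $e^{-L}$ for large $L$. Letting $\eta\to0$ completes the proof. $\square$

For the IFGT itself, (28) and the monotonicity of $\epsilon_p$ in $p$ force $p\ge(p_0-o(1))L$. Here $p_0>\rho$ solves $p_0\log(p_0/\rho)-p_0+\rho=2$. In the limit, a single IFGT expansion is thus more than $(p_0/\bar\kappa)^D$ times as long as the optimal one. Table I evaluates this factor for $D=4$, the dimension used in [1].

**TABLE I.** Lower bound on the asymptotic excess length of the IFGT (rounded)

| $\rho$ | $p_0$ | $\bar\kappa$ | $(p_0/\bar\kappa)^4$ |
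|---|---|---|---|
| 1/4 | 1.80 | 1.04 | 9.0 |
| 1 | 3.59 | 1.69 | 20.5 |
| 4 | 8.62 | 3.02 | 66.6 |

### B. Choosing the Parameters

Once $r$ is fixed, the only parameter is $L$. For a tolerance $\varepsilon\le1/e$, Theorem 1 shows that

$$L=\log(1/\varepsilon)+C\log\big(2+\log(1/\varepsilon)+r+1/r\big)$$

suffices.

For a budget of $N\ge\mathcal N_D(r,1)$ terms, choose $L\ge1$ with $\mathcal N_D(r,L)=N$. Such an $L$ exists because $\mathcal N_D$ is continuous and unbounded in $L$. Indeed, if it were bounded, Theorem 1 would make $K$ a uniform limit of kernels of bounded rank. This is impossible, since Gaussian kernel matrices at distinct points are nonsingular.

## VI. CONCLUSION

For sources in a ball and fixed dimension $D\ge2$, we have determined the optimal error of a separated expansion of the Gauss transform, up to a factor polynomial in $L+r+1/r$. One explicit measure supplies both the frequencies of the expansion and the source configurations that prove its optimality. Reducing the polynomial factor, and evaluating the target functions quickly and stably, are left open.

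## APPENDIX I
## PROOF OF PROPOSITION 1

We start from a triple $0<a\le b<c$, construct $r,\kappa,L$ from it, and then invert the construction. The case $a=b$ is allowed.

*1) The Potential:* Let $\alpha$ be the probability measure $du/(\pi\sqrt{(u-a)(b-u)})$ on $[a,b]$, or the unit mass at $a$ if $a=b$. With $f(u)=u/\sqrt{c-u}$, define

$$r=\int f\,d\alpha,\qquad I=\int\frac{d\alpha(u)}{\sqrt{c-u}},\qquad\kappa=\sqrt{abc}\,I.$$

For $a<b$ these are the first two equations of (11).

The product of principal roots $R(x)=\sqrt{a-x}\sqrt{b-x}\sqrt{c-x}$ extends analytically to $\mathbb C\setminus S$. Its values from above are $-i\Delta$ on $(a,b)$, $-\Delta$ on $(b,c)$, and $i\Delta$ on $(c,\infty)$. Put

$$V(x)=\frac{R(x)}{2x}\int\frac{f(u)}{u-x}\,d\alpha(u)=\frac12+\frac{R(x)}{2x}\int\frac{f(u)-f(x)}{u-x}\,d\alpha(u). \tag{29}$$

The two forms agree because $\int d\alpha(u)/(u-x)=1/(\sqrt{a-x}\sqrt{b-x})$. The last integral in (29) is analytic near $[a,b]$, and it is positive on $[a,b]$ because $f'>0$.

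Use the second form on $[a,b]$ and the first on $[c,\infty)$. They show that the upper boundary value $V_+$ is continuous, with real part $1/2$ on $[a,b]$ and $0$ on $[c,\infty)$. They also show that $-\operatorname{Im}V_+/\pi$ is the density (14), which is positive in the interior of $S$.

The residue of $V$ at $0$ is $\kappa/2$, and

$$V(x)=-\frac r{2\sqrt{-x}}+O(|x|^{-3/2})\qquad(x\to\infty). \tag{30}$$

Cauchy's formula gives $V(x)=\kappa/(2x)+\int d\mu(u)/(x-u)$. Hence $V$ is strictly decreasing on $(0,a)$ and on $(b,c)$. Define

$$L=\frac b2+\int_b^cV\,dx,\qquad\Phi(x)=\gamma+\frac\kappa2\log|x|+\int\log\Big|1-\frac xu\Big|\,d\mu(u),$$

with $\gamma$ chosen so that $\Phi(c)=0$.

On $(0,\infty)$ we have $\Phi'=\operatorname{Re}V_+$. So $\Phi$ is concave and nondecreasing, equals $x/2-L$ on $[a,b]$, and vanishes on $[c,\infty)$. Strict concavity off $S$ gives

$$\Phi(x)\le\min(x/2-L,0)\quad(x>0),\quad\text{with equality exactly on }S. \tag{31}$$

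In particular $b<2L<c$. By (30), $\Phi(x)-r\operatorname{Re}\sqrt{-x}$ is bounded at infinity.

*2) The Elliptic Integrals:* Let $a<b$. Both $R$ and $V'$ change sign across $S$, and $RV'$ is bounded near $a,b,c$. Thus $RV'$ is holomorphic except at $0$. Its principal part there is $-\kappa(R(0)+R'(0)x)/(2x^2)$, and its limit at infinity is $-r/4$. Therefore $xRV'=w$. Integration by parts gives

$$L=-\int_b^cxV'\,dx=\int_b^c\frac w\Delta\,dx,\qquad\mu([a,b])=-\int_a^bx\mu''\,dx=\frac1\pi\int_a^b\frac w\Delta\,dx.$$

So our $L$ agrees with the third equation of (11), and $\mu([a,b])=n$.

If $a=b$, then $V=r\sqrt{c-x}/(2x)$, $\kappa=r\sqrt c$, and $\kappa^2=a^2+r^2a$. Direct integration gives

$$L=\frac\kappa2\log\frac{\kappa+a}{\kappa-a}-\frac a2=\Lambda(\kappa).$$

In this case we put $n=\mu([a,b])=0$.

*3) Existence:* Put $\beta=a/b$. From $r\le b/\sqrt{c-b}$ we obtain $c\le2L+4L^2/r^2$. The ratio $r/I$ is the mean of $u$ under the weight $(c-u)^{-1/2}d\alpha$, so it is at least $(a+b)/2$. Consequently

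$$\kappa\le\min(1,2\sqrt\beta)\sqrt{2Lr^2+4L^2}. \tag{32}$$

Multiplying the triple by $\lambda$ multiplies $r^2$, $\kappa$, $L$, and $n$ by $\lambda$. For $b=1$ and fixed $\beta\in(0,1]$, write

$$\kappa/r^2=\sqrt{\beta c}\cdot(I/r)\cdot(1/r).$$

This is strictly increasing in $c$. Indeed, $r$ decreases with $c$. The mean $r/I$ does not increase, because $(c-u)/(c'-u)$ decreases in $u$ when $c'>c$. The limits of $\kappa/r^2$ as $c\downarrow1$ and $c\to\infty$ are $0$ and $\infty$.

Each $(\beta,\kappa,r)$ therefore determines exactly one triple, which depends continuously on it. The numbers $L$ and $n$ are continuous too, by (29) and the bound $0\le V\le1/2$ on $(b,c)$.

At $\beta=1$ we have $L=\Lambda(\kappa)$, and (32) forces $L\to\infty$ as $\beta\to0$. Every $L>\Lambda(\kappa)$ is thus attained with $a<b$. The bound on $\kappa_*$ is (32) at $\beta=1$.

*4) Uniqueness and Monotonicity:* We use the extended maximum principle [21, Th. 3.6.9]. It says that a subharmonic function that is bounded above, on a domain with nonpolar boundary, is nonpositive if its upper limits are nonpositive at all boundary points outside a polar set.

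Take two triples with the same $r,L$ and with $\kappa\le\tilde\kappa$. The function $\tilde\Phi-\Phi$ is subharmonic off $S$ and bounded above. By (31) it is nonpositive on $S$. Hence $\tilde\Phi\le\Phi$ everywhere. If $\kappa=\tilde\kappa$, symmetry gives $\Phi=\tilde\Phi$, and (31) gives $S=\tilde S$. This completes part a).

Let $\kappa<\tilde\kappa$. Then $\Phi-\tilde\Phi$ is positive and harmonic in the upper half-plane, and by (31) it vanishes on $\tilde S$. Its normal derivative at an interior point of $\tilde S$ is $\pi(\mu'-\tilde\mu')$, which is positive by Hopf's lemma. Thus $\mu-\tilde\mu$ is a nonnegative measure, with positive mass on $(2L,\infty)$.

By (30), $x(V-\tilde V)\to0$ as $x\to-\infty$. Monotone convergence then shows that $\mu-\tilde\mu$ has total mass $(\tilde\kappa-\kappa)/2$. Its mass on $[0,2L]$ is $n-\tilde n$, so

$$0\le n-\tilde n<(\tilde\kappa-\kappa)/2.$$

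This proves monotonicity. Taking $\tilde\kappa=\kappa_*$ and $\tilde a=\tilde b$ gives the upper bound on $n$.

Along a sequence of parameters $(\kappa,r,L)$ converging to a point with $0<\kappa<\kappa_*$, (32) keeps $\beta$ away from $0$. By uniqueness, $\beta$ converges. So $n$ is continuous, and $\mathcal N_D$ is continuous by dominated convergence. Homogeneity follows from the scaling in step 3. This proves part b).

*5) Growth and Density:* We have $v(z)=\Phi(z^2)$, so only (15) remains in part d). In the upper half-plane, $v(\omega+iy)-ry$ is harmonic and bounded above, with boundary values at most $\theta$. It is therefore at most the Poisson integral of $\theta$.

Since $\theta(\omega)-\omega^2/2$ is concave and $-L\le\theta\le0$,

$$\theta(\omega+u)+\theta(\omega-u)-2\theta(\omega)\le\min(u^2,2L).$$

The Poisson integral thus exceeds $\theta(\omega)$ by at most

$$\frac y\pi\int_0^\infty\frac{\min(u^2,2L)}{u^2}\,du=\frac{2\sqrt{2L}}\pi\,y\le y\sqrt L.$$

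This proves (15).

If $\omega>0$ and $\omega^2$ is interior to $S$, then (15) is an equality at $y=0$. The normal derivative of $v$ there is $\pi\nu'(\omega)$, so $\nu'\le1/\delta$. Finally, for $x\ge2c$, (14) gives $\mu'(x)\ge r(x/2)^{3/2}/(2\pi x^2)$. Hence $\nu'(\omega)=2\omega\mu'(\omega^2)\ge r/9$ for $\omega\ge\sqrt{2c}$. $\square$

## APPENDIX II
## PROOFS OF PROPOSITIONS 2 AND 3

*1) An Estimate for Products:* Let $\Omega$ be obtained from $\{\omega_j\}_{j\ge1}$ by adding or deleting at most $D+6$ points of $[\delta/2,Z^C]$. Let $g$ be the net number of points added, and assume that the points of $\Omega$ are at least $\delta/2$ apart. Put

$$B_\Omega(z)=\prod_{\lambda\in\Omega}\Big(1-\frac{z^2}{\lambda^2}\Big),\qquad\tau_\Omega(z)=\min\Big(1,\frac{\operatorname{dist}(z,\pm\Omega)}\delta\Big).$$

We claim that for all complex $z\notin\pm\Omega$,

$$Z^{-C}(1+|z|)^{2g-6}\le\frac{|B_\Omega(z)|}{\tau_\Omega(z)\,e^{U(z)}}\le Z^C(1+|z|)^{2g+6}. \tag{33}$$

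First let $|\operatorname{Im}z|\ge\delta$. The unmodified set has counting function $\lfloor\nu\rfloor$. For that set, integration by parts gives

$$\log|B_\Omega(z)|-U(z)=\int_0^\infty\big(\nu(u)-\lfloor\nu(u)\rfloor\big)\operatorname{Re}\Big(\frac1{u-z}+\frac1{u+z}-\frac2u\Big)du.$$

The first factor lies in $[0,\min(1,u/\delta)]$. Over $u\le2|z|$, each of the three terms contributes at most $2\log(|z|/\delta)+O(1)$ in absolute value. Over $u>2|z|$, the integrand is $O(|z|^2/u^3)$ and contributes $O(1)$. Each added or deleted factor has modulus between $Z^{-C}(1+|z|)^2$ and $Z^C(1+|z|)^2$. This proves (33) for such $z$.

Now let $|\operatorname{Im}z|<\delta$, and compare $z$ with $z^\circ=\operatorname{Re}z+i\delta$. Since $\nu'\le1/\delta$,

$$0\le U(z^\circ)-U(z)\le\frac1{2\delta}\int_{\mathbb R}\log(1+\delta^2/u^2)\,du=\pi.$$

In the ratio $|B_\Omega(z^\circ)/B_\Omega(z)|$, the zero nearest to $z$ contributes $1/\tau_\Omega(z)$, up to absolute constants. Among the other zeros, the $j$th on either side is at distance at least $j\delta/4$ from $\operatorname{Re}z$. Together they contribute a factor between $1$ and $\prod_{j\ge1}(1+16/j^2)$. This proves (33).

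Put $\mathcal E(z)=|z|^ke^{\gamma+U(z)}$, which equals $|z|^{k-\kappa}e^{v(z)}$ for $z\ne0$. For real $\omega$ we have $\mathcal E(\omega)\le\mathcal E(\omega+i\delta)$. From (15) and $|k-\kappa|\le D$ we obtain

$$\mathcal E(\omega)\le Z^C(1+|\omega|)^De^{\theta(\omega)}\qquad(\omega\in\mathbb R), \tag{34}$$

$$\mathcal E(z)\ge Z^{-C}(1+|z|)^{-D}e^{v(z)}\qquad(|z|\ge\delta/2). \tag{35}$$

*2) Proof of Proposition 2:* By (16), the estimate (33) applies to $\Omega^+$ with $g=D+4$. Let $P(z)=e^\gamma z^kB_{\Omega^+}(z)$. For $|z|\ge\delta/2$, (33) and (35) give

$$|P(z)|\ge Z^{-C}\tau_{\Omega^+}(z)(1+|z|)^{D+2}e^{v(z)}. \tag{36}$$

The function $h/P$ is even and meromorphic, with at most simple poles at $\pm\Omega^+$. By (36) and Proposition 1d), it tends to zero uniformly on the centered circles that pass midway between consecutive nodes. The residue theorem yields

$$h(\omega)=\sum_{\lambda\in\Omega^+}h(\lambda)\frac{2\lambda P(\omega)}{P'(\lambda)(\omega^2-\lambda^2)}.$$

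The terms with $\lambda=\omega_1,\dots,\omega_m$ form the sum in (19).

Every other node exceeds $\sqrt c$, so $v(\lambda)=0$. Letting $z\to\lambda$ in (36) gives $|P'(\lambda)|\ge Z^{-C}(1+\lambda)^2$. For $\omega\ge0$, the inequality $\tau_{\Omega^+}(\omega)\le|\omega-\lambda|/\delta$, together with (33) and (34), gives

$$\Big|\frac{2\lambda P(\omega)}{\omega^2-\lambda^2}\Big|\le Z^C(1+\omega)^Ce^{\theta(\omega)}.$$

Finally, $|h(\lambda)|\le1$, and the separation of the nodes gives $\sum_\lambda(1+\lambda)^{-2}\le Z^C$. Summing proves (19). $\square$

*3) Proof of Proposition 3:* For $0\le j\le m$, let

$$\Omega_j=\{\omega_i:i\ge0\}\setminus\{\omega_j,\omega_{m+1},\dots,\omega_{m+D+4}\},\qquad h_j(z)=e^\gamma z^kB_{\Omega_j}(z).$$

These functions have the required zeros. By (16), the estimate (33) applies with $g=-(D+4)$. Together with Proposition 1d), it shows that $|h_j(z)|e^{-r|\operatorname{Im}z|}$ is bounded. Together with (34), it gives the first inequality in (22).

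Since $\tau_{\Omega_j}(\omega_j)\ge1/2$ and $\delta/2\le\omega_j\le Z^C$, (33) and (35) give $|h_j(\omega_j)|\ge Z^{-C}e^{v(\omega_j)}$. For $1\le j\le m$ we have $v(\omega_j)=\omega_j^2/2-L$. For $j=0$, the monotonicity of $v$ and the bound $\delta\sqrt a\le\sqrt2$ give

$$v(\omega_0)\ge a/2-L\ge\omega_0^2/2-L-1.$$

This proves the second inequality in (22). $\square$
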